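# A Short Algebraic Proof of the Golikov–Evtushenko Theorem of the Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Golikov–Evtushenko theorem concerns a pair of finite systems of linear equations and nonstrict inequalities. It states that exactly one of them is consistent and expresses its solution of least Euclidean norm through the minimum residual of the other. A self-contained proof of the whole theorem is given, including the existence of the minimum residuals. The proof rests on one induction of Gram–Schmidt type. It uses no duality theory, Lagrange multipliers, compactness, or limits, and it is valid over any ordered field.

## 1. INTRODUCTION

A classical theorem of the alternative says that exactly one of two linear systems can be solved. Golikov and Evtushenko [1, Theorem 3] proved a stronger statement for systems that combine equations, nonstrict inequalities, and free and nonnegative variables. If the Euclidean norm of the residual of the inconsistent system is minimized, then a rescaling of that residual gives the *normal solution* of the consistent system, i.e., its solution of least norm.

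The proof in [1] relies on the solvability of quadratic programs with bounded objective, on quadratic programming duality, and on the Kuhn–Tucker conditions for four constrained problems. The existence of Kuhn–Tucker multipliers is usually derived from the Farkas lemma, which is itself a special case of the theorem.

In Section 2, we prove the theorem without using any of these results. An induction splits the right-hand side of the system into two orthogonal parts, and all the assertions are read off from this splitting. The existence of a minimizer, which is normally the hard first step, becomes a consequence. In Section 3, the splitting is interpreted as a projection, and the argument is compared with the shortest earlier ones known to us.

According to [1], the use of residual minimization to prove theorems of the alternative goes back to [2]. For systems of inequalities, the formula for the normal solution appears in [3, Chapter 23] and [4]. The statement of Lemma 1 below is Moreau's decomposition [5] for a finitely generated cone; elementary routes to it can be found in [6]–[8]. Our induction, which invokes its hypothesis twice, is patterned on the algebraic proofs of the Farkas lemma in [9, 10]. Orthogonal projection along a generator is used in the nearest point algorithm of [11]. Dropping a constraint and imposing it as an equation if it is violated is a familiar device (see, e.g., [12]). The contribution of this paper is to combine these devices, by means of inequality (3), into an existence proof that needs no preliminary theory. We have not met this proof elsewhere.

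## 2. THE BASIC THEOREM

We keep the notation of [1]. Let $m=m_1+m_2$ and $n=n_1+n_2$, and let the $m\times n$ matrix $A$ consist of blocks $A_{ij}$ of size $m_i\times n_j$, where $i,j=1,2$. Empty blocks are allowed. The column vectors $x=[x_1,x_2]\in\mathbb R^n$ and $b=[b_1,b_2]$, $u=[u_1,u_2]\in\mathbb R^m$ are partitioned accordingly. We write $\|v\|^2=v^\top v$, and $v_+$ denotes the vector $v$ with its negative components replaced by zeros.

Fix $\rho>0$. The two systems are

$$A_{11}x_1+A_{12}x_2\ge b_1,\qquad A_{21}x_1+A_{22}x_2=b_2,\qquad x_1\ge 0, \tag{I}$$

$$A_{11}^\top u_1+A_{21}^\top u_2\le 0,\qquad A_{12}^\top u_1+A_{22}^\top u_2=0,\qquad b^\top u=\rho,\qquad u_1\ge 0. \tag{II}$$

Their solution sets are denoted by $X$ and $U$, and their residual vectors are

$$
\begin{aligned}
z(x)&=\big[(b_1-A_{11}x_1-A_{12}x_2)_+,\ \ b_2-A_{21}x_1-A_{22}x_2\big],\\
w(u)&=\big[(A_{11}^\top u_1+A_{21}^\top u_2)_+,\ \ A_{12}^\top u_1+A_{22}^\top u_2,\ \ \rho-b^\top u\big].
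\end{aligned}
$$

With $\Pi_x=\{x: x_1\ge0\}$ and $\Pi_u=\{u: u_1\ge0\}$, the residual minimization problems are

$$\min_{x\in\Pi_x}\|z(x)\|^2/2, \tag{1}$$

$$\min_{u\in\Pi_u}\|w(u)\|^2/2. \tag{2}$$

The cone $K$ *generated* by vectors $a_1,\dots,a_k$ is the set of their linear combinations with nonnegative coefficients; for $k=0$, it is $\{0\}$. Its *polar* is

$$K^\circ=\{u: u^\top v\le0\ \text{ for all } v\in K\}=\{u: u^\top a_j\le 0,\ \ j=1,\dots,k\}.$$

**Lemma 1** (on orthogonal splitting). *Let $K$ be generated by $a_1,\dots,a_k\in\mathbb R^m$. Then every $b\in\mathbb R^m$ can be written as*

$$b=p+r,\qquad p\in K,\qquad r\in K^\circ,\qquad r^\top p=0.$$

**Proof.** We use induction on $k$. For $k=0$, take $p=0$ and $r=b$.

For $k\ge1$, put $a=a_k$, and let $C$ be the cone generated by $a_1,\dots,a_{k-1}$. The induction hypothesis gives $b=p+r$ with $p\in C$, $r\in C^\circ$, and $r^\top p=0$. If $r^\top a\le0$, this splitting also serves for $K$.

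Suppose that $r^\top a>0$. Then $a\ne0$, and we can define $Pv=v-(a^\top v/\|a\|^2)\,a$. Apply the induction hypothesis to the vector $Pb$ and the cone $PC$, which is generated by $Pa_1,\dots,Pa_{k-1}$. We obtain $q\in C$ such that the vector $y=P(b-q)$ satisfies $y\in(PC)^\circ$ and $y^\top Pq=0$. By the definition of $P$, there is a scalar $t$ for which

$$b=(q+ta)+y,\qquad y^\top a=0.$$

Since $y^\top a=0$, we have $y^\top Pv=y^\top v$ for all $v$. Hence $y\in C^\circ$ and $y^\top q=0$. Thus $y$ lies in $K^\circ$ and is orthogonal to $q+ta$, and it remains only to show that $t\ge0$.

The two expressions for $b$ give $r-y=q-p+ta$. Using $r^\top p=y^\top q=y^\top a=0$, we find that

$$0\le\|r-y\|^2=(r-y)^\top(q-p+ta)=r^\top q+y^\top p+t\,r^\top a\le t\,r^\top a. \tag{3}$$

The last inequality holds because $p,q\in C$ and $r,y\in C^\circ$. As $r^\top a>0$, it follows that $t\ge0$. $\square$

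**Lemma 2.** *If $c^\top v\ge\|c\|^2$ and $v\ne c$, then $\|v\|^2>\|c\|^2$.*

**Proof.** We have $\|v\|^2-\|c\|^2=\|v-c\|^2+2(c^\top v-\|c\|^2)>0$. $\square$

The following statement is Theorem 3 of [1], together with the existence and uniqueness claims implicit in it. The assumption made in [1] that $A$ and $b$ are nonzero is not needed.

**Theorem.** *Problems* (1) *and* (2) *are solvable. For any solutions $x^*$ and $u^*$ of these problems, the vectors $z^*=z(x^*)$ and $w^*=[w_1^*,w_2^*,w_3^*]=w(u^*)$ do not depend on the solutions chosen, and the following hold:*

(i) *exactly one of systems* (I) *and* (II) *is consistent;*

(ii) *if* (I) *is inconsistent, then $z^*\neq0$, system* (II) *has a unique normal solution $\tilde u^*$, and*

$$\tilde u^*=\rho z^*/\|z^*\|^2,\qquad z^*=\rho\tilde u^*/\|\tilde u^*\|^2; \tag{4}$$

(iii) *if* (II) *is inconsistent, then $w_3^*>0$, system* (I) *has a unique normal solution $\tilde x^*$, and*

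$$\tilde x_1^*=w_1^*/w_3^*,\qquad \tilde x_2^*=w_2^*/w_3^*. \tag{5}$$

**Proof.** Let $K$ be the set of all right-hand sides for which (I) is consistent:

$$K=\{Ax-[s,0]:\ x\in\Pi_x,\ s\in\mathbb R^{m_1}_+\}.$$

This cone is generated by the columns of $A$, the negatives of its last $n_2$ columns, and the negatives of the first $m_1$ coordinate vectors. Therefore $K^\circ$ is described by the homogeneous conditions in (II), and

$$X\neq\emptyset\iff b\in K,\qquad\qquad U=\{u\in K^\circ: b^\top u=\rho\}.$$

Take a splitting $b=p+r$ from Lemma 1, and note that $r^\top b=\|r\|^2$.

*Problem* (1). Every $x\in\Pi_x$ solves (I) with the right-hand side $b-z(x)$. Hence $b-z(x)\in K$, and $r^\top z(x)\ge r^\top b=\|r\|^2$. By Lemma 2, either $z(x)=r$ or $\|z(x)\|^2>\|r\|^2$.

Since $p\in K$, some $\bar x\in\Pi_x$ solves (I) with the right-hand side $p=b-r$. The two blocks of $z(\bar x)$ then satisfy $0\le z_1(\bar x)\le (r_1)_+$ and $z_2(\bar x)=r_2$. So $\|z(\bar x)\|^2\le\|r\|^2$, which forces $z(\bar x)=r$. Thus (1) is solvable, and $z^*=r$ for each of its solutions.

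*Assertion* (i). If $r=0$, then $b=p\in K$. Hence (I) is consistent, and $U$ is empty because $b^\top u\le0$ on $K^\circ$. If $r\ne0$, then $r^\top b>0$, so $b\notin K$ and (I) is inconsistent. In this case, the vector $\tilde u^*=\rho r/\|r\|^2$ belongs to $U$.

*Assertion* (ii). Here $r\neq0$, as was just shown. Every $u\in U$ satisfies $r^\top u=\rho-p^\top u\ge\rho$, and so

$$\tilde u^{*\top}u\ge\rho^2/\|r\|^2=\|\tilde u^*\|^2.$$

By Lemma 2, $\tilde u^*$ is the unique point of least norm in $U$. Since $r=z^*$, this proves the first formula in (4). The second follows from $\|\tilde u^*\|^2=\rho^2/\|r\|^2$.

*Problem* (2) *and assertion* (iii). System (II) is itself of the form (I), with the matrix and right-hand side

$$A'=\begin{bmatrix}-A^\top\\ b^\top\end{bmatrix},\qquad b'=\begin{bmatrix}0\\ \rho\end{bmatrix}.$$

Its first $n_1$ rows are inequalities, its first $m_1$ variables are nonnegative, and its residual is $w(u)$. Everything proved so far applies to it. In particular, (2) is solvable and $w^*$ is unique.

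Now write (II) for the data $A'$, $b'$, $\rho$ in the unknown $[x,\tau]\in\mathbb R^{n+1}$:

$$\tau b_1-A_{11}x_1-A_{12}x_2\le0,\qquad \tau b_2-A_{21}x_1-A_{22}x_2=0,\qquad \rho\tau=\rho,\qquad x_1\ge0.$$

The solution set of this system is $X\times\{1\}$. If $U=\emptyset$, then (ii), applied to $A'$ and $b'$, shows that $w^*\ne0$ and that $\rho w^*/\|w^*\|^2$ is the unique point of least norm in $X\times\{1\}$. Its last component is $1$, so $w_3^*=\|w^*\|^2/\rho>0$, and the point equals $w^*/w_3^*$. Since $\|[x,1]\|^2=\|x\|^2+1$, its first $n$ components form the unique normal solution of (I). This is (5). $\square$

The fact that the system alternative to (II) reduces to (I) is noted in [1, formula (4)], although (iii) is proved there by a separate Kuhn–Tucker analysis. The reduction also preserves normal solutions, which is why one argument suffices for both systems.

Only arithmetic operations and comparisons were used above, and norms occur only as squares. The lemmas and the theorem therefore hold, with the same proofs, over any ordered field, with "least norm" meaning least $v^\top v$.

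## 3. THE PROJECTION PROBLEM FOR A FINITELY GENERATED CONE

The two parts of the splitting have a geometric meaning. For $v\in K$, we have $r^\top(b-v)\ge\|r\|^2$. By Lemma 2, $p=b-z^*$ is the unique point of $K$ nearest to $b$; this is the optimal correction of the right-hand side in [1, Theorem 5]. For $u\in K^\circ$, we have

$$b^\top u-\|u\|^2/2\ \le\ r^\top u-\|u\|^2/2\ =\ \|r\|^2/2-\|u-r\|^2/2,$$

with equality at $u=r$. So $z^*$ is the unique maximizer of the left-hand side over $K^\circ$, and the maximum equals the optimal value of (1). The duality from which [1] starts is thus a by-product of the proof.

Conversely, Lemma 1 is contained in the theorem. Take $m_1=n_2=0$, $p=Ax^*$, and $r=z^*$. The case $r=0$ is trivial. Otherwise, the inclusion $\rho r/\|r\|^2\in U$ says exactly that $r\in K^\circ$ and $r^\top p=0$. Every complete proof of the theorem must therefore establish Lemma 1, and proofs can be compared at this point.

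The earlier elementary arguments known to us have two stages. They first show that $K$ contains a point nearest to $b$, and then perturb that point to obtain the optimality conditions.

- Kager [8] proves that $K$ is closed, using representations of minimal support, the Bolzano–Weierstrass theorem, and a minimum ratio argument. A second extraction of a subsequence gives the nearest point, and a passage to the limit gives the optimality conditions.
- Komornik [7] avoids closedness by proving directly that a nearest point exists, but still needs the second stage.
- Dax [6] constructs the nearest point by an active set method. This requires least squares subproblems and a proof of finite termination, in addition to the optimality conditions.

In Lemma 1, the induction is carried out on the optimality conditions themselves. Both stages are replaced by a single induction step, whose only estimate is (3). Not even the projection onto a general subspace is assumed.

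The inductions in [9, 10] are equally algebraic, and for assertion (i) alone we claim no gain over them. However, they produce only some solution of the alternative system and say nothing about its norm or about problems (1) and (2). In Gale's argument, the projection along $a$ is onto the hyperplane orthogonal to the previously found separating vector. Projecting onto the hyperplane orthogonal to $a$ itself lets the induction carry the extra relation $r^\top p=0$, and this relation yields (ii) and (iii).

The recursion in Lemma 1 may branch at every generator, so it is not proposed as a numerical method. Formulas (4) and (5) apply to solutions of (1) and (2) found by any method.
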